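# From Constraints to Barriers: Admissibility on the Central Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a linear or convex quadratic program over a convex body in $\mathbb R^n$ whose linear objective coefficients are estimated from normal data with known covariance. We ask whether plugging in the maximum likelihood estimator (MLE) is admissible once the constraints are replaced by a barrier, the loss being the optimality gap of the barrier problem. For every self-concordant barrier and every positive barrier weight, it is admissible if and only if $n\le4$. For $n\ge5$ we give an explicit dominating estimator, although James–Stein shrinkage towards a fixed target never dominates for the logarithmic barrier of a polytope. For barriers built from a kernel with nonincreasing second derivative, an integral test decides admissibility on every polytope. The first inadmissible dimension can be any integer from four upward, and for the entropy there is none.

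*Keywords:* Stochastic optimization, Admissible estimator, Stein's paradox, Self-concordant barrier, Central path

## 1. Introduction

The statistical quality of a data-driven solution can depend on how the optimization problem is written. Davarnia and Cornuéjols [6] show this for the maximization of an uncertain linear function over the unit ball. With the constraint in place, the solution computed from the MLE is admissible in every dimension. In the Lagrangian reformulation, it is dominated from dimension three on.

Interior-point methods bring constraints into the objective in a third way, through a barrier. The barrier problem has a bounded domain, like the constrained problem, and an interior optimum, like the Lagrangian one. We ask which of the two behaviors it inherits. As in [6], each formulation is judged by its own objective.

It inherits neither. For self-concordant barriers on convex bodies, inadmissibility starts exactly in dimension five, whatever the body, the barrier and its weight (Section 4). For other barriers, an integral test locates the threshold on polytopes and on some curved sets (Section 5). Finally, on a convex body no convex objective gives inadmissibility below dimension four, and no bounded one below dimension five. Both bounds are attained (Section 6).

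## 2. Problem Description

Let $\mathcal Y\subset\mathbb R^n$ be a convex body, that is, a compact convex set with nonempty interior, and let $\Delta$ be its diameter. Let $h$ be a known closed convex function that is finite on the interior of $\mathcal Y$ and $+\infty$ outside $\mathcal Y$. We study
$$\max_{y\in\mathcal Y}\ \mathcal F(\mu,y),\qquad \mathcal F(\mu,y)=\mu^\top y-h(y),\tag{1}$$
where $\mu\in\mathbb R^n$ is the unknown mean of a random coefficient vector. Let $y(\mu)$ be a measurable choice of maximizer. Our main case is
$$h=q+\tau\phi,\qquad q(y)=\tfrac12y^\top Ay,\quad A\succeq0,\quad\tau>0,\tag{2}$$
where $\phi$ is a barrier for $\mathcal Y$. As $\tau$ varies, $y(\mu)$ traces the central path.

The data are $T$ independent draws from $\mathcal N(\mu,\Sigma)$, with $\Sigma\succ0$ known. An *estimator* $z$ is any measurable map from the data to $\mathcal Y$. Its loss and risk are
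$$\mathcal L(\mu,z)=\mathcal F(\mu,y(\mu))-\mathcal F(\mu,z),\qquad\mathcal R(\mu,z)=\mathbb E_\mu[\mathcal L(\mu,z)].$$

The loss is convex in $z$, so by the Rao–Blackwell theorem it suffices to consider functions of the sample mean. The problem classes below are invariant under linear changes of variables. We may therefore assume that there is a single observation $x\sim\mathcal N(\mu,I)$, and we write all estimators in these coordinates. The *MLE solution estimator* is $y(x)$. Its risk is finite because
$$0\le\mathcal L(\mu,y(x))\le\mathcal L(\mu,y(x))+\mathcal L(x,y(\mu))=(\mu-x)^\top(y(\mu)-y(x)).\tag{3}$$

A known linear term in $h$ only translates $\mu$. Equality constraints are also covered, with $n=\dim\mathcal Y$. Indeed, the component of $x$ orthogonal to the affine hull of $\mathcal Y$ is independent of the rest, and its mean does not enter the loss. It can be averaged out of a dominating estimator, at a value of its mean for which the domination is strict.

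Throughout, $C$ denotes positive constants that may change from line to line.

## 3. Admissibility

An estimator is *admissible* if no other estimator has a risk that is at most as large for every $\mu$ and smaller for some $\mu$. Under squared error loss, the MLE is admissible exactly when $n\le2$ (Stein [13]; James and Stein [8]).

The work closest to ours is [6] and its extension by Basu, Nguyen and Sun [1]. The latter authors prove admissibility for linear objectives over all compact sets. For $h(y)=\|y\|^2/2$ they prove it over centered balls, and over boxes when $n\le4$. Neither paper treats barriers or finds an inadmissible case with a bounded feasible set. Recent results on the sample average solution [15] and on penalized linear programs [11] concern minimax risks and limit laws rather than admissibility.

Thresholds other than three are known in statistics. Johnstone [9] finds the threshold five in the estimation of a loss. Brown [5] finds the threshold $(2-r)/(1-r)$ for quadratic loss with coordinate weights $(1+\mu_i^2)^{r/2}$, $r<1$. Such results do not predict ours. For the logarithmic barrier of a box, the Taylor expansion of $\mathcal L$ has weights that decay like $\mu_i^{-2}$, and Brown's weights with this decay give inadmissibility already for $n=2$.

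Our tools have classical origins. Domination through a differential inequality follows Stein [14] and Berger [2]. Proving admissibility through such an inequality goes back to Hodges and Lehmann [7] and Stein [13]. Integral tests of recurrence type are due to Brown [4].

For an estimator $z$, define
$$v(x)=z(x)-y(x),\qquad D(x)=\mathcal L(x,z(x))\ge0,$$
and let $\bar v(\mu)$ and $\bar D(\mu)$ be their expectations. The sensitivity of (1) to a perturbation $w$ of the coefficients is measured by
$$B(x,w)=\mathcal L(x+w,y(x))=\sup_{z\in\mathcal Y}\big\{(x+w)^\top(z-y(x))-h(z)+h(y(x))\big\}.$$

**Lemma 1.** *The function $\bar v$ is smooth, and*
$$\mathcal R(\mu,z)-\mathcal R(\mu,y)=\bar D(\mu)+\mathbb E_\mu[(x-\mu)^\top v(x)]=\bar D(\mu)+\operatorname{div}\bar v(\mu),\tag{4}$$
$$w^\top v(x)\le D(x)+B(x,w)\quad\text{for all }x,w.\tag{5}$$
*If $D=0$ almost everywhere, then $v=0$ almost everywhere.*

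*Proof.* We have $\mathcal F(\mu,y(x))-\mathcal F(\mu,z(x))=D(x)+(x-\mu)^\top v(x)$. Since $\|v\|\le\Delta$, we may differentiate the normal density under the integral that defines $\bar v$. This gives (4). Inequality (5) follows by taking the point $z(x)$ in the supremum that defines $B$. Finally, each maximizer of $\mathcal F(x,\cdot)$ is a subgradient at $x$ of the optimal value function. That function is finite and convex, so it is differentiable almost everywhere. □

We now give two criteria that involve the same integral. The Hessian bound in the first is the $\ell$-smoothness condition of Li et al. [10], and the argument for (7) below is of the kind used there.

**Proposition 1.** *Assume that $h$ is $C^2$ on the interior of $\mathcal Y$, that $\|\nabla h\|\to\infty$ at the boundary, and that $\nabla^2h\preceq\ell(\|\nabla h\|)I$ for a continuous, positive, nondecreasing function $\ell$ with $\int_1^\infty\ell(s)s^{1-n}ds<\infty$. Put*
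$$r=\sqrt{2n+\|x\|^2},\qquad J(r)=\int_r^\infty\ell(2s)s^{1-n}ds.$$
*Then, for $0<c\le2$, the estimator*
$$z(x)=y(x)-\frac{c\,x}{r^nJ(r)}$$
*takes values in the interior of $\mathcal Y$ and has smaller risk than $y(x)$ at every $\mu$.*

*Proof.* Since $\|\nabla h\|\to\infty$ at the boundary, $y=y(x)$ is interior and $\nabla h(y)=x$. Convergence of the integral forces $n\ge3$, and monotonicity gives $J(r)\ge\ell(2r)r^{2-n}/(n-2)$. Hence
$$\ell(2r)\|v\|\le2(n-2)/r<r.\tag{6}$$

Move along the segment from $y$ to $y+v$. As long as the point is interior and $\|\nabla h\|\le2r$, the Hessian bound and (6) give $\|\nabla h\|\le\|x\|+\ell(2r)\|v\|<2r$. Thus the gradient norm never reaches $2r$, and the boundary is never reached. The whole segment is therefore interior, and Taylor's formula gives
$$D(x)=h(y+v)-h(y)-\nabla h(y)^\top v\le\tfrac12\ell(2r)\|v\|^2.\tag{7}$$

Next, $\operatorname{div}(r^{-n}x)=2n^2r^{-n-2}$ and $\nabla(1/J(r))=\ell(2r)r^{-n}J(r)^{-2}x$. It follows that
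$$\operatorname{div}v=-\frac{2cn^2}{r^{n+2}J(r)}-\frac1c\,\ell(2r)\|v\|^2.$$
As $c\le2$, we obtain $D+\operatorname{div}v<0$ everywhere. The lower bound on $J$ shows that $v$ has bounded first derivatives, so $\operatorname{div}\bar v=\mathbb E_\mu[\operatorname{div}v]$. The result follows from (4). □

This estimator solves (1) with $\mu$ replaced by $\hat\mu=\nabla h(z(x))$. It thus belongs to the estimate-then-optimize class considered in [6].

**Proposition 2.** *Let $\ell$ be positive and nondecreasing with $\int_1^\infty\ell(s)s^{1-n}ds=\infty$. Assume that*
$$B(x,\theta u)\le\theta^2/\ell(\|x\|)\tag{8}$$
*for all sufficiently large $\|x\|$, all $|\theta|\le1$, and one of the following two choices of directions $u$:*

*(i) $u=x/\|x\|$;*

*(ii) all gradients $u=\nabla N(\mu)$ with $\|x-\mu\|\le\varepsilon\|\mu\|$, where $N$ is a fixed norm and $\varepsilon\in(0,\frac12]$ is fixed.*

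*Then the MLE solution estimator is admissible.*

*Proof.* In case (i), let $N$ be the Euclidean norm and $\varepsilon=\frac12$. Suppose that $z$ dominates $y(x)$. By Lemma 1, $D$ is positive on a set of positive measure, and
$$0<\bar D\le-\operatorname{div}\bar v\le\Delta\sqrt n.$$

Let $\sigma_R$ be the surface measure on $\{N=R\}$ divided by $\|\nabla N\|$. Its total mass is $O(R^{n-1})$. Define $Q(R)=\int_{N\le R}\bar D\,d\mu$. This function is positive, nondecreasing and $O(R^n)$. By the coarea formula it is locally Lipschitz, with $Q'(R)=\int\bar D\,d\sigma_R$ for almost every $R$. The divergence theorem gives
$$Q(R)\le-\int\mathbb E_\mu[u^\top v(x)]\,d\sigma_R(\mu),\qquad u=\nabla N(\mu).\tag{9}$$

In case (i), fix $x\ne0$ and average $\nabla N(\mu)=\mu/R$ under the probability measure proportional to $e^{-\|x-\mu\|^2/2}d\sigma_R(\mu)$. By symmetry the average is $\kappa x/\|x\|$, where $\kappa=\kappa(x,R)\in[-1,1]$. By Fubini's theorem, (9) also holds with $u=\kappa x/\|x\|$, and in case (i) we use this $u$.

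On the event $\|x-\mu\|\le\varepsilon\|\mu\|$ we have $\|x\|\ge\|\mu\|/2\ge c_0R$ for a constant $c_0>0$. For large $R$ and $0<\theta\le1$, applying (5) with $w=-\theta u$ and then (8) gives
$$-u^\top v\le D/\theta+\theta/\ell(c_0R).$$
The complementary event has probability $O(R^{-n})$ by Markov's inequality, and $u^\top v$ is bounded. Hence there is a constant $C_1$ such that, for almost every large $R$ and all $\theta\in(0,1]$,
$$Q(R)\le\frac{Q'(R)}\theta+\frac{C_1\theta R^{n-1}}{\ell(c_0R)}+\frac{C_1}R.$$
For large $R$ the last term is at most $Q(R)/4$. The choice
$$\theta(R)=\min\Big\{1,\ \frac{Q(R)\,\ell(c_0R)}{4C_1R^{n-1}}\Big\}$$
then yields $Q'\ge\theta Q/2$ almost everywhere on some half-line $[R_0,\infty)$.

Let $E$ be the part of this half-line where $\theta=1$. On $E$ we have $(\log Q)'\ge\frac12$, so $E\cap[R_0,R]$ has measure $O(\log R)$. Outside $E$ we have $\ell(c_0R)R^{1-n}\le8C_1Q'/Q^2$, and the integral of $Q'/Q^2$ is at most $1/Q(R_0)$. For large $j$, at least half of $[2^j,2^{j+1}]$ lies outside $E$. Therefore
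$$\sum_{j\ge1}\ell(c_02^j)\,2^{j(2-n)}<\infty.$$
Since $\ell$ is monotone, this contradicts the divergence of the integral. □

## 4. Self-Concordant Barrier

Let $\phi$ be convex and $C^3$ on the interior of $\mathcal Y$, and write $\|u\|_y^2=u^\top\nabla^2\phi(y)u$. It is a *$\nu$-self-concordant barrier* if it tends to infinity at the boundary and
$$|\nabla^3\phi(y)[u,u,u]|\le2\|u\|_y^3,\qquad|\nabla\phi(y)^\top u|\le\sqrt\nu\,\|u\|_y.$$
We use three standard facts [12, Sections 4.1 and 4.2], in which $y$ and $z$ are interior points.

- **(S1)** The function $e^{-\phi/\nu}$ is concave.
- **(S2)** If $\|u\|_y<1$, then $y+u$ is interior.
- **(S3)** If $\nabla\phi(y)^\top(z-y)\ge0$, then $\|z-y\|_y\le\nu+2\sqrt\nu$.

Let $d(y)$ be the distance from $y$ to the boundary, and let $y^c$ minimize $\phi$. Put $M=\max_{y\in\mathcal Y}\|Ay\|$ and
$$\Lambda=\|A\|+\frac{(\nu+2\sqrt\nu)^2(\tau+\Delta M+\Delta)^2}{\tau\,d(y^c)^2}.$$

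Our main result holds because both criteria of Section 3 apply with $\ell(s)$ of order $s^2$.

**Proposition 3.** *Let $h$ be given by (2), where $\phi$ is a $\nu$-self-concordant barrier for the convex body $\mathcal Y$. Then the MLE solution estimator is admissible if and only if $n\le4$. For $n\ge5$ and $0<\gamma\le(n-4)/(2\Lambda)$, the estimator*
$$z(x)=y(x)-\frac{\gamma\,x}{(2n+\|x\|^2)^2}\tag{10}$$
*is strictly feasible and has smaller risk at every $\mu$.*

*Proof.* Assume first that $n\le4$. Let $y=y(x)$, so that $x=Ay+\tau\nabla\phi(y)$. For any $z$ and any real $\beta$, completing the square gives
$$(1+\beta)y^\top A(z-y)-q(z)+q(y)=\beta y^\top A(z-y)-q(z-y)\le\beta^2q(y).\tag{11}$$

For interior $z$, put $t=\nabla\phi(y)^\top(z-y)/\nu$. By (S1), $e^{-\phi(z)/\nu}\le e^{-\phi(y)/\nu}(1-t)$. Thus $t<1$ and $\phi(z)-\phi(y)\ge-\nu\log(1-t)$. For $|\beta|\le\frac12$ we obtain
$$\begin{aligned}(1+\beta)\nabla\phi(y)^\top(z-y)-\phi(z)+\phi(y)&\le\nu\,[(1+\beta)t+\log(1-t)]\\&\le\nu\,[\beta-\log(1+\beta)]\le\nu\beta^2,\end{aligned}$$
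where the second inequality comes from maximizing over $t$. Together with (11), this gives $B(x,\beta x)\le(\tau\nu+\max_{\mathcal Y}q)\beta^2$. Taking $\beta=\theta/\|x\|$, we see that Proposition 2(i) applies with $\ell(s)=s^2/C$, since $\int_1^\infty s^{3-n}ds=\infty$.

Assume now that $n\ge5$, and let $y$ be any interior point. If $\|u\|<d(y)$, then one of the points $y\pm u$ satisfies the hypothesis of (S3). Hence
$$\nabla^2\phi(y)\preceq(\nu+2\sqrt\nu)^2d(y)^{-2}I.$$

Write $y=y^c+tu$ with $y^c+u$ on the boundary and $0\le t<1$, and let $f(s)=\phi(y^c+su)$. By (S2), $f''(s)\ge(1-s)^{-2}$. Since $f'(0)=0$, integration gives
$$(1-t)^{-1}\le1+f'(t)\le1+\Delta\|\nabla\phi(y)\|.$$
The function $d$ is concave on $\mathcal Y$, so
$$d(y)\ge(1-t)\,d(y^c)\ge\frac{d(y^c)}{1+\Delta\|\nabla\phi(y)\|}.$$

We also have $\tau\|\nabla\phi\|\le M+\|\nabla h\|$. It follows that $\|\nabla h\|\to\infty$ at the boundary, and that $\nabla^2h\preceq\ell(\|\nabla h\|)I$ with $\ell(s)=\Lambda\max\{1,s\}^2$. Proposition 1 applies with $J(r)=4\Lambda r^{4-n}/(n-4)$ and yields (10). □

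The result covers the logarithmic barrier of a polytope and the log-determinant barrier of a bounded spectrahedron. For a long-only, fully invested Markowitz portfolio with a logarithmic barrier, it says that the MLE solution estimator is admissible exactly when there are at most five assets. The constant $\Lambda$ is conservative, and we do not claim that the gain from (10) is large.

**Example 1.** Take the unit-ball problem of [6], with $A=0$ and $\phi(y)=-\log(1-\|y\|^2)$. Then
$$y(x)=\frac{x}{\tau+\sqrt{\tau^2+\|x\|^2}}.$$
For $n\ge5$, this estimator is inadmissible in its barrier problem for every $\tau>0$. Its limit $x/\|x\|$ as $\tau\to0$ is admissible in the constrained problem. For $n=3$ and $n=4$, the barrier preserves the admissibility that the Lagrangian destroys.

The correction (10) is made to the decision. It is natural to try instead to shrink the data and then optimize, as in [6]. On polytopes this fails in every dimension.

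**Proposition 4.** *Let $\mathcal Y=\{y:a_i^\top y\le b_i,\ i\in[m]\}$ be a polytope with all $a_i\neq0$, and let $h$ be given by (2) with $\phi(y)=-\sum_i\log(b_i-a_i^\top y)$. Let $\tilde x=x-\rho(x)(x-x^0)$, where $x^0$ is fixed and $\|x\|^2\rho(x)\to c\in(0,\infty)$ as $\|x\|\to\infty$. Then $y(\tilde x)$ has strictly larger risk than $y(x)$ at some $\mu$.*

*Proof.* Fix a vertex $p$ with active index set $\mathcal I$. On the open cone $\{\zeta:a_i^\top\zeta<0,\ i\in\mathcal I\}$, define $\Phi(\zeta)=-\tau\sum_{i\in\mathcal I}\log(-a_i^\top\zeta)$. The active $a_i$ span $\mathbb R^n$, so $\nabla^2\Phi\succ0$. Direct computation gives
$$\nabla\Phi(\zeta)^\top\zeta=-\tau|\mathcal I|,\qquad\nabla^2\Phi(\zeta)\zeta=-\nabla\Phi(\zeta).\tag{12}$$

At interior points near $p$ we have $h(y)=\Phi(y-p)+h_1(y)$, where $h_1$ is smooth in a neighborhood of $p$. For small $t>0$, the equation $\nabla h(p+t\zeta)=\xi/t$ reads
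$$\nabla\Phi(\zeta)+t\nabla h_1(p+t\zeta)=\xi.$$
Apply the implicit function theorem at $t=0$ and any point of the cone. It gives a smooth solution $\zeta(\xi,t)$ for small $|t|$ and for $\xi$ in an open ball $U$, and $0\notin U$ by (12). Thus $y(\xi/t)=p+t\zeta(\xi,t)$. The map $\zeta_0=\zeta(\cdot,0)$ has Jacobian $H=\nabla^2\Phi(\zeta_0)^{-1}\succ0$, and $H\xi=-\zeta_0$ by (12).

For $x=\xi/t$ we have $t\tilde x=\xi-ct^2\xi/\|\xi\|^2+o(t^2)$. Hence $v(x)=y(\tilde x)-y(x)$ satisfies
$$t^{-3}v(\xi/t)\to V(\xi)=c\,\zeta_0(\xi)/\|\xi\|^2\qquad(t\downarrow0),$$
locally uniformly on $U$. The same holds for $\bar v$, because $v$ is bounded and the event $\|x-\mu\|>t^{-1/2}$ has probability $o(t^3)$. By (12),
$$\operatorname{div}V=c\Big(\frac{\operatorname{tr}H}{\|\xi\|^2}+\frac{2\tau|\mathcal I|}{\|\xi\|^4}\Big)>0.$$
So $V$ has positive flux out of a closed ball in $U$, and for small $t$ so does $\bar v(\cdot/t)$. It follows that $\operatorname{div}\bar v(\mu)>0$ for some $\mu$, and (4) completes the proof. □

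The hypothesis on $\rho$ holds for the James–Stein estimator, for its positive-part version, and for the whole family in [6, Proposition 1].

## 5. General Barrier Kernel

In this section we determine how the threshold depends on the steepness of the barrier. Let $\mathcal Y=\{y:g_i(y)\le0,\ i\in[m]\}$ be compact, where the $g_i$ are convex and $C^2$ on $\mathbb R^n$ and are all negative at some point $y^0$. Write $s_i(y)=-g_i(y)$ for the slacks, and fix $S>\max_i\max_{\mathcal Y}s_i$.

A *kernel* is a $C^2$ function $\psi$ on $(0,S]$ such that $\psi'<0$, $\psi'(0+)=-\infty$, and $\psi''$ is positive and nonincreasing. The value $\psi(0)=\psi(0+)$ may be finite. With the barrier weight absorbed into $\psi$, we set
$$h(y)=q(y)+\sum_{i=1}^m\psi(s_i(y)),\qquad\mathcal J_n=\int_0^S\frac{\psi''(s)^2}{|\psi'(s)|^{n-1}}\,ds.$$

**Proposition 5.** *(i) If $\mathcal J_n<\infty$, the MLE solution estimator is inadmissible.*

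*(ii) If $\mathcal J_n=\infty$, it is admissible in each of the following cases: (a) all $g_i$ are affine; (b) $m=1$ and $A=0$; (c) $(\psi')^2/\psi''$ is nonincreasing.*

For flat kernels on a polytope, radial perturbations are too costly, since they also change the multipliers of constraints that are far from active. Case (a) therefore uses a norm adapted to the constraints.

**Lemma 2.** *Let $\mathcal V$ be a finite family of subspaces of $\mathbb R^n$. There are a norm $N$ and $\delta\in(0,1)$ such that $\nabla N(\mu)\in W$ whenever this gradient exists, $W\in\mathcal V$ and $\operatorname{dist}(\mu,W)\le\delta\|\mu\|$.*

*Proof.* Enlarge $\mathcal V$ so that it contains $\mathbb R^n$ and is closed under intersection. There is $C_0\ge1$ such that
$$\operatorname{dist}(\mu,V\cap W)^2\le C_0\big(\operatorname{dist}(\mu,V)^2+\operatorname{dist}(\mu,W)^2\big)$$
for all $V,W\in\mathcal V$, because the two sides are positive semidefinite quadratic forms with the same null space. Put $\eta=1/(4C_0+2)$ and $\delta=\eta^{n/2}$. With $P_V$ the orthogonal projection onto $V$, define a norm by
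$$N(\mu)^2=\max_{V\in\mathcal V}\,(1+\eta^{\dim V})\|P_V\mu\|^2.$$

Let $\|\mu\|=1$, and let $V$ attain the maximum, with $j=\dim V$. If $\nabla N(\mu)$ exists, it is a multiple of $P_V\mu$. It thus suffices to show that $V\subseteq W$.

Since $N(\mu)\ge1$, we have $\operatorname{dist}(\mu,V)^2\le\eta^j$. Also $\operatorname{dist}(\mu,W)^2\le\eta^n\le\eta^j$. If $V\not\subseteq W$, then $\dim(V\cap W)\le j-1$, and the term of $V\cap W$ in the maximum is at least
$$(1+\eta^{j-1})(1-2C_0\eta^j)\ge1+\eta^{j-1}-4C_0\eta^j>1+\eta^j\ge N(\mu)^2.$$
This is a contradiction. □

*Proof of Proposition 5.* Let $\lambda_0=-\psi'(S)>0$. For $\lambda=-\psi'(s)$ define $k(\lambda)=\psi''(s)$, and extend $k$ as a constant below $\lambda_0$. Then $k$ is continuous, positive and nondecreasing, and
$$\mathcal J_n=\int_{\lambda_0}^\infty k(\lambda)\lambda^{1-n}d\lambda.$$
Convergence of this integral is unaffected by rescaling $k$, or by shifting or rescaling its argument.

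At an interior point $y$, put $\lambda_i=-\psi'(s_i(y))$. These multipliers are bounded below by a constant larger than $\lambda_0$, and
$$\nabla h(y)=Ay+\sum_i\lambda_i\nabla g_i(y).\tag{13}$$
Choose $\eta>0$ with $s_i(y^0)\ge2\eta$ for all $i$. Then
$$\lambda_i\nabla g_i(y)^\top(y-y^0)\ge\lambda_i(2\eta-s_i)\ge\eta\lambda_i-S|\psi'(\eta)|.$$
The first inequality follows from convexity. The second is clear if $s_i\le\eta$, and otherwise follows from $\lambda_i\le|\psi'(\eta)|$. Summing over $i$ and using (13) gives the first of the bounds
$$\sum_i\lambda_i\le C(1+\|\nabla h\|),\qquad\|\nabla h\|\le C\sum_i\lambda_i,\tag{14}$$
and the second is immediate from (13). In particular, $\|\nabla h\|\to\infty$ at the boundary.

*(i)* We have $\lambda_i=\lambda_0+\int_{s_i}^S\psi''\le\lambda_0+Sk(\lambda_i)$. Therefore, by (14),
$$\nabla^2h=A+\sum_i\big(k(\lambda_i)\nabla g_i\nabla g_i^\top+\lambda_i\nabla^2g_i\big)\preceq C\,k\big(C(1+\|\nabla h\|)\big)I,$$
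and Proposition 1 applies.

*(ii)* Let $y=y(x)$, so that the vector (13) equals $x$. We claim that, whenever $\lambda_i-|\alpha_i|>\lambda_0$ for all $i$,
$$B\Big(x,\ \beta Ay+\sum_i\alpha_i\nabla g_i(y)\Big)\le\beta^2q(y)+\sum_i\frac{\alpha_i^2}{2k(\lambda_i-|\alpha_i|)}.\tag{15}$$
To see this, let $f(\lambda)=\max_{0\le s\le S}\{-\lambda s-\psi(s)\}$. For $\lambda=-\psi'(s)>\lambda_0$ we have $f'(\lambda)=-s$ and $f''(\lambda)=1/k(\lambda)$. For $z\in\mathcal Y$, convexity gives $\nabla g_i(y)^\top(z-y)\le s_i(y)-s_i(z)$. Since $\lambda_i+\alpha_i>0$,
$$\begin{aligned}&(\lambda_i+\alpha_i)\nabla g_i(y)^\top(z-y)-\psi(s_i(z))+\psi(s_i(y))\\&\qquad\le f(\lambda_i+\alpha_i)-f(\lambda_i)-\alpha_if'(\lambda_i)\le\frac{\alpha_i^2}{2k(\lambda_i-|\alpha_i|)}.\end{aligned}$$
Adding these inequalities to (11) proves (15).

It remains to verify (8) in each case, with $\ell$ a rescaled version of $k$. Throughout, $\|x\|$ is large and $|\theta|\le1$.

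*(a)* Write $a_i=\nabla g_i$, and apply Lemma 2 to the spans of all subsets of the $a_i$. Put $\gamma=\delta/(8\sum_i\|a_i\|)$ and $\mathcal I=\{i:\lambda_i\ge\gamma\|x\|\}$, and let $W$ be the span of $\{a_i:i\in\mathcal I\}$. By (13),
$$\operatorname{dist}(x,W)\le\|Ay\|+\delta\|x\|/8\le\delta\|x\|/4.$$
If $\|x-\mu\|\le\delta\|\mu\|/2$, then $\|x\|\le2\|\mu\|$, and so $\operatorname{dist}(\mu,W)\le\delta\|\mu\|$. Hence $\nabla N(\mu)\in W$ whenever it exists. Since $\nabla N$ is bounded and there are finitely many sets $\mathcal I$, we can write $\theta\nabla N(\mu)=\sum_{i\in\mathcal I}\alpha_ia_i$ with $|\alpha_i|\le C|\theta|$. Now (15), with all other coefficients zero, gives
$$B(x,\theta\nabla N(\mu))\le C\theta^2/k(\gamma\|x\|/2).$$
Proposition 2(ii) applies with $\varepsilon=\delta/2$.

In the two remaining cases we use Proposition 2(i). Take $\beta=\theta/\|x\|$ and $\alpha_i=\beta\lambda_i$, so that the perturbation in (15) is $\theta x/\|x\|$. Put $\lambda_i'=(1-|\beta|)\lambda_i$. For large $\|x\|$ we have $\lambda_i'>\lambda_0$ and $\lambda_i'\ge\lambda_i/2$.

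*(b)* By (14), $\|x\|/C\le\lambda_1\le C\|x\|$. Since $q=0$, the right side of (15) is at most $C\theta^2/k(\|x\|/C)$.

*(c)* The function $\omega(\lambda)=\lambda^2/k(\lambda)$ is positive and nondecreasing, and $\lambda_i'\le C_1\|x\|$ for a constant $C_1$ by (14). The right side of (15) is thus at most
$$\beta^2\Big(q(y)+2\sum_i\omega(\lambda_i')\Big)\le C\beta^2\omega(C_1\|x\|)\le C\theta^2/k(C_1\|x\|).\qquad\square$$

**Example 2.** Let $\psi'(s)$ be a negative multiple of $s^{-p}$, with $p>0$. The integrand of $\mathcal J_n$ is a multiple of $s^{p(n-3)-2}$, so $\mathcal J_n=\infty$ exactly when $n\le3+1/p$. Condition (c) holds when $p\ge1$. For the entropy kernel $s\log(s/S)-2s$, the integrand is of order $s^{-2}|\log s|^{1-n}$ near zero, so $\mathcal J_n=\infty$ for all $n$. Table 1 lists the conclusions.

| Kernel | Admissible exactly when | Problems covered |
|---|---|---|
| $1/s$ | $n\le3$ | all problems of this section |
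| $-\log s$ | $n\le4$ | all problems of this section |
| $-\sqrt s$ | $n\le5$ | cases (a) and (b) |
| $-s^{1-1/j}$, $j=2,3,\dots$ | $n\le3+j$ | cases (a) and (b) |
| entropy | always | cases (a) and (b) |

*Table 1: Admissibility of the MLE solution estimator, for any positive barrier weight.*

On a polytope, a linear term in $\psi$ only translates $\mu$. The last row therefore shows that the softmax decision is admissible for its entropy-regularized objective in every dimension. The same holds for the entropic transport plan with normal costs and known positive marginals.

Outside cases (a)–(c), we have not proved that $\mathcal J_n=\infty$ implies admissibility.

## 6. General Convex Objective

No kernel in Table 1 gives inadmissibility in dimension three. We now show that boundedness of the feasible set is the reason. The proof uses Blyth's method [3] with normal priors.

**Proposition 6.** *For every problem (1), the MLE solution estimator is admissible when $n\le3$. If $h$ is bounded on $\mathcal Y$, it is also admissible when $n=4$.*

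*Proof.* Suppose that the risk of $z$ nowhere exceeds that of $y(x)$. Let $0<\varepsilon<\frac14$, and average (4) over $\mu\sim\mathcal N(0,(\varepsilon^{-1}-1)I)$. Then $x$ has density proportional to $m(x)=e^{-\varepsilon\|x\|^2/2}$, and $\mathbb E[\mu\mid x]=(1-\varepsilon)x$. Hence $\int mD\le-\varepsilon\int m\,x^\top v<\infty$. Put $\beta=1-2\varepsilon$. Using (5) with $w=-2\varepsilon x$ and then (3), we obtain
$$\int mD\le\int m\,B(x,-2\varepsilon x)\le2\varepsilon\int m\,x^\top\big(y(x)-y(\beta x)\big).$$

For a unit vector $u$, let $G_u(r)=\max_{y'\in\mathcal Y}u^\top y'-u^\top y(ru)\in[0,\Delta]$. This function is nonincreasing by (3). It tends to zero, because $u^\top y'-u^\top y(ru)\le(h(y')-\min h)/r$ for every interior $y'$. In polar coordinates,
$$\begin{aligned}\int mD&\le2\varepsilon\iint e^{-\varepsilon r^2/2}r^n\,[G_u(\beta r)-G_u(r)]\,dr\,du\\&\le2\varepsilon(\beta^{-n-1}-1)\iint e^{-\varepsilon r^2/2}r^nG_u(r)\,dr\,du\\&\le C\varepsilon^{(3-n)/2}\iint e^{-t^2/2}\,t^n\,G_u(t/\sqrt\varepsilon)\,dt\,du.\end{aligned}\tag{16}$$
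The second inequality follows by changing variables in the term $G_u(\beta r)$ and using $\beta<1$. For $n\le3$, the last line tends to zero with $\varepsilon$ by dominated convergence.

Now let $n=4$ and let $h$ be bounded on $\mathcal Y$. The convex function $r\mapsto\mathcal F(ru,y(ru))$ has derivative $u^\top y(ru)$ almost everywhere. Therefore
$$\int_0^RG_u(r)\,dr=R\max_{y'\in\mathcal Y}u^\top y'-\mathcal F(Ru,y(Ru))-\min h\le\sup_{\mathcal Y}h-\min h.$$
As $G_u$ is nonincreasing, $rG_u(r)$ is uniformly bounded and tends to zero. The last line of (16) is a constant times the integral of $e^{-t^2/2}t^3\,rG_u(r)$ with $r=t/\sqrt\varepsilon$, so it again tends to zero.

In both cases $\int D=0$ by monotone convergence, and Lemma 1 gives $z(x)=y(x)$ almost everywhere. □

Both bounds are sharp on every polytope, by Proposition 5. The kernel $1/s$ gives inadmissibility for $n=4$. The kernel $-s^{1/3}$, for which $h$ is continuous on $\mathcal Y$, gives it for $n=5$.

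Proposition 6 extends the theorem of [1] for boxes to all convex bodies and all bounded convex $h$. The authors of [1] conjecture that, for $h(y)=\|y\|^2/2$, compact constraints give admissibility in every dimension. Our results do not decide that conjecture, but they show that its analogue for continuous convex objectives is false, already on the five-dimensional cube.
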